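# Worst-Case Convergence Rates for the Analysis LASSO under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the ordinary LASSO, restricted isometry gives both accurate recovery and geometric convergence of first-order methods. We show that the second conclusion fails for the analysis LASSO, and we determine the rates that replace it. We work under the recovery hypotheses of Tan, Eldar, Beck and Nehorai: a tight frame with $p$ atoms in $\mathbb R^n$, a D-RIP constant $\sigma_{2s}\le\delta<0.1907$, and noise dominated by the regularization parameter $\lambda$. The signal has at most $s$ nonzero analysis coefficients, with $s\ge8$. Suppose that every operation with the frame, including the proximal operator, is free. After a logarithmic warm start and $k$ products with the measurement matrix, the best dimension-free bound on the objective error is then $\Theta(\delta\lambda^2s/k)$. The lower bound holds for randomized algorithms and for the regular simplex frame, where $p=n+1$, in a dimension doubly exponential in $k$. For deterministic algorithms, $k\le s$, and measurement matrices of norm at most one, we prove two further bounds that are tight up to factors depending on $\delta$. With a free proximal operator the rate is $\lambda^2s/k^2$, already in dimension proportional to $s$. When products with the frame are counted, $p/s$ is large and $k\ge\sqrt{p/s}$, the rate is $\lambda^2\sqrt{ps}/k$, and smoothing attains it.

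## I. Introduction

The conditions under which a convex program recovers a sparse signal often make that program easy to solve as well. This is one reason why simple iterative methods succeed in compressed sensing. Consider the linear model

$$b=Ax+w,$$

with measurement matrix $A\in\mathbb R^{m\times n}$ and noise $w$.

When $x$ is sparse in an orthonormal basis, the standard estimator is the LASSO. If $A$ has the restricted isometry property (RIP) with a small constant and the regularization dominates the noise, the LASSO can be solved to any accuracy at a dimension-free geometric rate [4].

In the analysis model, the sparse vector is $D^*x$ for a redundant frame $D\in\mathbb R^{n\times p}$. The corresponding estimator is the analysis LASSO (ALASSO),

$$\min_{y\in\mathbb R^n}\Big\{H(y)=\tfrac12\|Ay-b\|_2^2+\lambda\|D^*y\|_1\Big\}.\tag{1}$$

Building on the D-RIP of [2] and on [3], Tan, Eldar, Beck and Nehorai [1] bounded the reconstruction error of (1) when $\sigma_{2s}<0.1907$ and $\|D^*A^*w\|_\infty\le\lambda/2$. They also studied how to solve (1). The proximal operator of $\|D^*\cdot\|_1$ is generally unavailable, so they applied monotone FISTA (MFISTA) [6] to a smoothed objective [7]. The resulting method, SFISTA, has objective error $O(1/k)$.

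The convergence analysis in [1] does not use the hypotheses of the recovery theorem. We ask how much it can be improved when they hold. Thresholding [8] and restarts [9] converge geometrically until the noise level is reached. Restricted strong convexity gives geometric convergence down to a tolerance for decomposable penalties [5]. These results do not decide whether geometric convergence can continue, as it does for a basis.

We prove that it cannot, and that one redundant atom is enough to prevent it. The table gives the worst-case objective error after a logarithmic warm start and $k$ matrix-vector products, for $s\ge8$ and $\sigma_{2s}\le\delta<0.1907$.

| Setting | Error | Scope of the lower bound |
|---|---|---|
| Orthonormal basis, $\delta\le0.1$ | $O(\lambda^2se^{-ck})$, essentially known | None |
| Products with $A$ counted | $\Theta(\delta\lambda^2s/k)$ | Randomized; $p=n+1$, doubly exponential in $k$ |
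| Products with $A$ counted, $\lVert A\rVert_2\le1$, $k\le s$ | $\Theta_\delta(\lambda^2s/k^2)$ | Deterministic; $p=n+1=O_\delta(s)$ |
| Products with $D$ counted, $\lVert A\rVert_2\le1$, $\sqrt{p/s}\le k\le s$ | $\Theta_\delta(\lambda^2\sqrt{ps}/k)$ | Deterministic; any $p\ge C_\delta s$ |

The second row is the main result. Its hard frame is the regular simplex, for which (1) is the zero-sum LASSO used with compositional data [19]. The last row shows that SFISTA is optimal, in the stated range, on the instances that the recovery theorem covers. All three lower bounds also hold with noiseless data for suitable frames. They concern solving (1): a reconstruction error of order $\lambda\sqrt s$ is already reached by the warm start.

Earlier lower bounds for least squares [10] and for structured nonsmooth problems [11], [12] impose no restricted isometry. Bounds of order $1/k$ are known for methods that add one simplex vertex per step [13] and, up to a logarithm, for smooth nonquadratic functions on a cube [14]. For games over the simplex with unrestricted matrix-vector queries, [15], [16] prove that about $\varepsilon^{-2/3}$ queries are needed for accuracy $\varepsilon$. Our $1/k$ bound has a quadratic loss, unrestricted randomized queries, and an arbitrarily small D-RIP constant. We borrow the orthogonal-vertex example of [13], the truncated likelihood ratios of [17], the resisting oracle of [10], and the freezing of coordinates from discrepancy theory [18].

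Section II defines the problem class and an algorithm. Section III proves the upper bounds, and Section IV the lower bounds. The lemmas are proved in the Appendix.

All vectors are real. We write $(u)_s$ for $u$ with all but $s$ largest entries in magnitude set to zero, $P_V$ for the orthogonal projection onto $V$, $e_i$ for a coordinate vector, and $\mathbf 1_S$ for the indicator of $S$. The minimum of (1) is $\hat H$, and $\hat x$ is any minimizer. Positive constants $c,C$ are absolute, while $c_\delta,C_\delta$ depend only on $\delta$.

## II. Models and Algorithms for the Analysis LASSO

### A. The Problem Class

**Definition II.1 (D-RIP [2]).** The constant $\sigma_{2s}$ is the least $\sigma$ such that $\big|\|Ay\|_2^2-\|y\|_2^2\big|\le\sigma\|y\|_2^2$ whenever $y=Dz$ with $\|z\|_0\le2s$.

Fix $\lambda>0$ and $0<\delta<0.1907$. An instance is *admissible* if

$$DD^*=I,\qquad\sigma_{2s}\le\delta,\qquad\|D^*x\|_0\le s,\qquad\|D^*A^*w\|_\infty\le\lambda/2.$$

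These are the hypotheses of [1, Theorem IV.2] for an exactly sparse signal.

### B. The Oracle Models

An algorithm is given $b,\lambda,s,\delta$ and a bound $R\ge\|x\|_2$. It chooses its queries adaptively and may perform any measurable computation between them.

- In the *measurement model*, $D$ is given in full, and each query returns one product with $A$ or $A^*$. Exact proximal steps are therefore free.
- In the *frame model*, $A$ is given in full, and each query returns one product with $D$ or $D^*$.

An iteration of either method in [1] costs $O(1)$ queries in both models.

### C. The Majorization Method

Define the norms

$$|||u|||=\|(u)_s\|_2+\|u\|_1/\sqrt s,\qquad\|h\|_D=\min\{|||u|||:Du=h\}.$$

The method below starts with hard thresholding of the kind studied in [8]. It then minimizes upper bounds on $H$ supplied by the D-RIP. Each step uses one product with $A$ and one with $A^*$.

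> **Algorithm 1: Thresholding followed by majorization**
>
> **Input:** $k_0=\lceil4\ln(2+R/(\lambda\sqrt s))\rceil$.
>
> **Step 0.** Starting from $z=0$, repeat $k_0$ times
> $$z\leftarrow\big(D^*Dz+D^*A^*(b-ADz)\big)_s.$$
> Set $y_0=Dz$.
>
> **Step $k$** ($k\ge1$). Set $y_k=y_{k-1}+h$, where $h$ minimizes
> $$\langle A^*(Ay_{k-1}-b),h\rangle+\tfrac12\|h\|_2^2+\tfrac\delta2\|h\|_D^2+\lambda\|D^*(y_{k-1}+h)\|_1.$$

## III. Convergence Analysis

### A. Convergence for Tight Frames

Put $E=A^*A-I$. The following lemmas hold for every admissible instance.

**Lemma III.1 (Isometry defect).** If $\|u\|_0\le is$ and $\|v\|_0\le js$ for integers $i,j$, then $|\langle EDu,Dv\rangle|\le\delta\sqrt{ij}\,\|u\|_2\|v\|_2$. If $\|v\|_0\le s$ and $u$ is arbitrary, then $|\langle EDu,Dv\rangle|\le\delta|||u|||\,\|v\|_2$. For every $h$,

$$\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_D^2,\qquad\|h\|_2\le\|h\|_D.$$

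**Lemma III.2 (Level sets).** If $H(y)\le H(x)+M\lambda^2s$ with $M\ge0$, then $\|y-x\|_D\le C(1+M)\lambda\sqrt s$.

**Theorem III.1.** For every admissible instance and every $k\ge1$, Algorithm 1 satisfies $\|y_0-x\|_2\le7\lambda\sqrt s$ and

$$H(y_k)-\hat H\le C\delta\lambda^2s/k.\tag{2}$$

Suppose also that a bound $L\ge\|A\|_2^2$ is known. Started at $y_0$, MFISTA with the exact proximal operator has error at most $CL\lambda^2s/k^2$ after $k$ steps. SFISTA with smoothing parameter $\mu=\sqrt{s/p}/k$ has error at most

$$C\lambda^2\sqrt{ps}/k+CL\lambda^2s/k^2.\tag{3}$$

**Proof:** Let $z^\natural=D^*x$. The vector thresholded in Step 0 equals $z^\natural+\xi$, where $\xi=D^*ED(z^\natural-z)+D^*A^*w$. Let $z^+$ be the next iterate, and let $S$ be the union of the supports of $z^+$ and $z^\natural$. Since $z^+$ is a best $s$-term approximation, Lemma III.1 gives

$$\|z^+-z^\natural\|_2\le2\|\xi_S\|_2\le4\delta\|z-z^\natural\|_2+\lambda\sqrt{2s}.$$

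As $4\delta<0.763$, the final $z$ lies within $7\lambda\sqrt s$ of $z^\natural$. Hence $\|y_0-x\|_2\le7\lambda\sqrt s$ and $\|y_0-x\|_D\le17\lambda\sqrt s$.

Add $\frac12\|Ay_{k-1}-b\|_2^2$ to the function minimized in Step $k$. By Lemma III.1, the sum lies between $H(y_{k-1}+h)$ and $H(y_{k-1}+h)+\delta\|h\|_D^2$. Therefore

$$H(y_k)\le H(y)+\delta\|y-y_{k-1}\|_D^2\quad\text{for all }y.\tag{4}$$

The choice $y=x$ gives $H(y_1)\le H(x)+C\lambda^2s$, and the choice $y=y_{k-1}$ shows that the values do not increase. By Lemma III.2, $\delta\|y_k-\hat x\|_D^2\le Q:=C\delta\lambda^2s$ for all $k\ge0$. Taking $y$ on the segment towards $\hat x$ in (4), we obtain

$$H(y_{k+1})-\hat H\le(1-\theta)(H(y_k)-\hat H)+\theta^2Q,\qquad0\le\theta\le1.$$

With $\theta=2/(k+2)$, the usual conditional gradient induction gives $H(y_k)-\hat H\le4Q/(k+2)$ for $k\ge1$. This proves (2).

For the other claims we use the estimate of [6]. If the smooth part of a convex objective $\Phi$ has an $L'$-Lipschitz gradient, the $k$th MFISTA iterate has value at most $\Phi(y)+2L'\|y_0-y\|_2^2/(k+1)^2$. The proof in [6] applies to any comparison point $y$. We take $y=\hat x$, for which $\|y_0-\hat x\|_2^2\le C\lambda^2s$. For SFISTA, $L'=L+1/\mu$, and the smoothed objective lies between $H-\mu\lambda^2p/2$ and $H$. This gives (3). $\square$

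### B. Convergence for Orthonormal Bases

The next statement is essentially known [4]. We include a proof so that bases and frames are compared under the same assumptions.

**Proposition III.2.** Let $D=I$ and $\delta\le0.1$. On an admissible instance, $O(k_0)+k$ soft thresholding steps give objective error at most $C\lambda^2s(3\delta)^k$.

**Proof:** For $\theta\ge\lambda$, let $\Psi_\theta(y)$ be the soft thresholding at level $\theta$ of

$$y+A^*(b-Ay)=x+A^*w-E(y-x).$$

Let $\mathcal S_\theta$ consist of those $y$ with $\|y-x\|_2\le2\theta\sqrt s$ and at most $s$ nonzero entries outside the support of $x$.

Take $y\in\mathcal S_\theta$. A nonzero entry of $\Psi_\theta(y)$ outside that support requires an entry of $E(y-x)$ of magnitude above $\theta/2$. By Lemma III.1 there are fewer than $s$ of these, since $2\sqrt2\delta<1/2$. Also,

$$\|\Psi_\theta(y)-x\|_2\le1.5\theta\sqrt s+2\delta\|y-x\|_2\le1.9\theta\sqrt s.$$

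Thus $\Psi_\theta$ maps $\mathcal S_\theta$ into $\mathcal S_{0.95\theta}$. Starting from zero and decreasing $\theta$, we reach $\mathcal S_\lambda$ in $O(k_0)$ steps.

Differences of points in $\mathcal S_\lambda$ are $3s$-sparse, so $\Psi_\lambda$ is a contraction there with ratio $3\delta$. Its fixed point $\hat x$ satisfies the optimality condition for (1). The claim follows from $H(y)-\hat H\le\frac12\|A(y-\hat x)\|_2^2+2\lambda\|y-\hat x\|_1$. $\square$

## IV. Lower Bounds

Proposition III.2 works because the iterates stay sparse. With one more atom, the penalty can be constant on a large simplex of dense vectors that contains the solution. We first construct such an instance and then place hard problems on that simplex.

### A. A Frame with One Redundant Atom

Let $s\ge8$, $N\ge8s$ and $\alpha\in\{1/2,1\}$. Write vectors of $\mathbb R^{s+N}$ as $y=(y_T,v)$, with $y_T\in\mathbb R^s$. Put

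$$\nu=(\alpha\mathbf 1,\mathbf 1),\qquad X=\nu^\perp.$$

We identify $X$ isometrically with $\mathbb R^n$, where $n=s+N-1$, and let $D_\alpha:\mathbb R^{s+N}\to X$ be the orthogonal projection. Its adjoint is the inclusion, so $D_\alpha$ is a tight frame with $p=n+1$. The atoms of $D_1$ form a regular simplex.

Let $s_-=\lfloor s/8\rfloor$. Give $x_T$ exactly $s_-$ entries equal to $-\lambda(s-s_-)/s_-$, and set its other entries to $\lambda$. Then $x=(x_T,0)$ lies in $X$, and $\|x\|_2\le4\lambda\sqrt s$. For a matrix $B$ with $N$ columns, define

$$A(y_T,v)=(y_T,Bv),\qquad b=\big(x_T-(\alpha-\tfrac12)\lambda\mathbf 1,\ 0\big).\tag{5}$$

The vector $b$ does not depend on the entries of $B$. For $\alpha=1/2$ there is no noise. For $\alpha=1$, the entries of $D^*A^*w$ are $-\lambda/2+\lambda s/(2p)$ and $\lambda s/(2p)$. In both cases, only the D-RIP remains to be checked for admissibility.

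**Lemma IV.1 (Embedded simplex).** There are numbers $H_0$ and $\tau_0\in[\lambda s/8,\lambda s/2]$, independent of $B$, with the following properties. For $y=(y_T,v)\in X$, write $\tau=\langle\mathbf 1,v\rangle$.

1. We have $H(y)\ge H_0+\frac12\|Bv\|_2^2+(\tau-\tau_0)^2/(2s)$.
2. Every $v\ge0$ with $\langle\mathbf 1,v\rangle=\tau_0$ extends to a point $y\in X$ with $H(y)=H_0+\frac12\|Bv\|_2^2$.
3. If $H(y)\le H_0+\tau_0^2/(32s)$, then $\tau\ge3\tau_0/4$ and $\|v\|_1\le2\tau_0$.
4. If $y=D_\alpha z$ with $\|z\|_0\le2s$, then $\|y\|_1^2\le16s\|y\|_2^2$.

### B. The Dimension-Free Rate

The next lemma compares two adaptive Gaussian experiments.

**Lemma IV.2 (Change of measure).** Let $\mathbb P$ and $\mathbb Q$ be laws of a sequence $Y_1,\dots,Y_K$. Suppose that, given the past, $Y_t$ is Gaussian with identity covariance on the same subspace under both laws, with means differing by $\Delta_t$. Let $\mathcal E$ be a disjoint union of events $\mathcal E_t$, where $\mathcal E_t$ is determined by $Y_1,\dots,Y_{t-1}$ and implies $\sum_{i<t}\|\Delta_i\|_2^2\le\Lambda$. Then

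$$\mathbb P(\mathcal E)\le e^{\Lambda/2}\,\mathbb Q(\mathcal E)^{1/2}.$$

**Theorem IV.1.** Let $s\ge8$, $k\ge1$ and $\alpha\in\{1/2,1\}$. There are dimensions $m<n$ for which the following holds with $D=D_\alpha$. For every randomized algorithm making $k$ queries in the measurement model, there is an admissible instance with $\|x\|_2\le4\lambda\sqrt s$ on which its output satisfies

$$H(y)-\hat H\ge c\,\delta\lambda^2s/k$$

with probability at least $3/4$. For $\alpha=1/2$, the instance is noiseless.

**Proof:** We divide the columns of $B$ into classes of rapidly decreasing size. A good output must put weight on the last class, and we show that the classes can only be found one after another.

*Step 1: A random instance.* Set

$$K=k+1,\qquad\kappa^2=\frac{\delta}{32s},\qquad\varepsilon=\frac{\kappa^2}{100K}.$$

Let $N_K\ge1/\varepsilon$ be a large integer, and define

$$N_{j-1}=N_j^5,\qquad N=\sum_{j=1}^KN_j,\qquad m_0=\lceil C\varepsilon^{-2}\ln N\rceil.$$

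With the other parameters fixed, $m_0=O(\ln N_K)$. In particular, $m=s+m_0<n$ for large $N_K$.

Partition the $N$ columns uniformly at random into sets $S_j$ of sizes $N_j$. Let $W\in\mathbb R^{m_0\times N}$ and $g_1,\dots,g_{K-1}\in\mathbb R^{m_0}$ have independent standard Gaussian entries, and let $g_K=0$. In (5), use

$$B=G/\sqrt{m_0},\qquad G=W+\kappa\sum_{j=1}^Kg_j\mathbf 1_{S_j}^*.$$

Given the partition, the rows of $G$ are independent centered Gaussian vectors with covariance $I+\kappa^2\sum_{j<K}\mathbf 1_{S_j}\mathbf 1_{S_j}^*$. Apply Bernstein's inequality to each entry of $B^*B$ and to each $\|g_j\|_2^2$. With probability at least $0.9$, all $\|g_j\|_2\le2\sqrt{m_0}$ and

$$\Big|\|Bv\|_2^2-\|v\|_2^2-\kappa^2\sum_{j<K}\langle\mathbf 1_{S_j},v\rangle^2\Big|\le\varepsilon\|v\|_1^2\quad\text{for all }v.\tag{6}$$

By Lemma IV.1(4), this implies $\sigma_{2s}\le16s(\kappa^2+\varepsilon)\le\delta$. The instance is then admissible.

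*Step 2: The last class stays hidden.* Fix the random seed of the algorithm. Each query can be simulated by one product with $G$ or $G^*$.

We may give the algorithm more information and assume that it works in rounds $t=1,\dots,K$. In round $t$ it chooses $r_t$ and $l_t$, and then receives $Gr_t$ and $G^*l_t$. By Gram–Schmidt, each of the two query sequences may be taken orthonormal. Let $\mathcal R_t$ and $\mathcal L_t$ be the spans of their first $t$ terms. We use the extra round to arrange that the output $(y_T,v)$ has $v\in\mathcal R_K$.

The new information in round $t$ is

$$Y_t=\big(P_{\mathcal L_{t-1}^\perp}Gr_t,\ P_{\mathcal R_t^\perp}G^*l_t\big).$$

These linear functionals of $G$ are orthogonal to all earlier ones. Hence, given the partition, the $g_j$ and the past, $Y_t$ is Gaussian with identity covariance on $\mathcal L_{t-1}^\perp\times\mathcal R_t^\perp$. Its mean is obtained by replacing $G$ with $G-W$.

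Let $\eta=1/(4\sqrt{m_0})$, and let $\beta$ be a threshold chosen below. Define

$$\rho_j=\min\{t:\|P_{\mathcal R_t}e_i\|_2>\eta/N_j\text{ for some }i\in S_j\},$$

$$\rho'_j=\min\{t:|\langle l_t,g_j\rangle|>\beta\},$$

with $\min\emptyset=\infty$. Note that $\rho'_K=\infty$, and that

$$\|P_{\mathcal R_t}\mathbf 1_{S_j}\|_2\le\eta\quad\text{for }t<\rho_j.\tag{7}$$

We bound two kinds of events, each intersected with the event that all $\|g_j\|_2\le2\sqrt{m_0}$. In both cases we apply Lemma IV.2 conditionally on the hidden indices and the $g_j$, and then average using Jensen's inequality.

(a) *The event that $\rho'_j<\infty$ and $\rho'_j\le\rho_j$, for $j<K$.* Define $\mathbb Q$ by deleting the $g_j$ term from the mean of the first component of every $Y_t$. By (7), the squared mean differences before round $\rho'_j$ sum to at most $4m_0\eta^2\le1$.

Under $\mathbb Q$, round $t$ depends on $g_j$ only through $\langle l_t,g_j\rangle$. Each $l_t$ is determined by the past and is orthogonal to its predecessors, so these inner products are independent standard Gaussians. The event therefore has probability at most $e^{1/2}(2Ke^{-\beta^2/2})^{1/2}$. Choose $\beta=C\sqrt{\ln K}$ to make this at most $1/(20K)$.

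(b) *The event that $\rho_j<\infty$ and $\rho_j\le\min(\rho'_{j-1},\rho'_j)$, for $j\ge2$.* Draw $i$ uniformly from $S_j$. Let $\mathcal E$ be the event that (b) occurs and $\|P_{\mathcal R_{\rho_j}}e_i\|_2>\eta/N_j$. The probability of (b) is at most $N_j\mathbb P(\mathcal E)$.

Define $\mathbb Q$ by changing the mean of column $i$ from $\kappa g_j$ to $\kappa g_{j-1}$. Before round $\rho_j$, the squared mean differences sum to at most

$$\|g_j-g_{j-1}\|_2^2\,\eta^2+4K\beta^2\le\Lambda:=1+4K\beta^2.$$

Under $\mathbb Q$, given the matrix and the set $S_{j-1}\cup\{i\}$, the index $i$ is uniform on that set. Since $\sum_{i'}\|P_{\mathcal R_K}e_{i'}\|_2^2=K$, Markov's inequality gives $\mathbb Q(\mathcal E)\le KN_j^2/(\eta^2N_{j-1})$. Thus (b) has probability at most

$$4e^{\Lambda/2}\sqrt{Km_0/N_j}.$$

This is at most $1/(20K)$ when $N_K$ is large enough.

Suppose none of these events occurs, and let $\rho_j$ be finite with $j\ge2$. By (b), one of $\rho'_{j-1},\rho'_j$ is smaller than $\rho_j$. By (a), it cannot be $\rho'_j$. Applying (a) to $j-1$ now gives

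$$\rho_{j-1}<\rho'_{j-1}<\rho_j.$$

A finite $\rho_K$ would therefore be at least $2K-1>K$, which is impossible. So with probability at least $0.8$, both (6) and

$$|\langle\mathbf 1_{S_K},v\rangle|\le\eta\|v\|_2\tag{8}$$

hold for the output.

*Step 3: The objective error.* Apply Lemma IV.1(2) and (6) to $\tau_0\mathbf 1_{S_K}/N_K$. This gives $\hat H\le H_0+\varepsilon\tau_0^2$.

We claim that the output has $H(y)\ge H_0+10\varepsilon\tau_0^2$. This is clear if $H(y)>H_0+\tau_0^2/(32s)$. Otherwise Lemma IV.1(3), (8) and $\eta\le1/8$ give $\sum_{j<K}\langle\mathbf 1_{S_j},v\rangle\ge\tau_0/2$. By (6) and Cauchy–Schwarz,

$$\|Bv\|_2^2\ge\frac{\kappa^2\tau_0^2}{4K}-4\varepsilon\tau_0^2=21\varepsilon\tau_0^2,$$

and the claim follows from Lemma IV.1(1). Hence $H(y)-\hat H\ge9\varepsilon\tau_0^2\ge c\delta\lambda^2s/k$.

For every seed, with probability at least $0.8$ the instance is admissible and this inequality holds. Averaging over the seed yields one admissible instance on which it holds with probability at least $3/4$. $\square$

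**Remarks:**

1. Theorem IV.1 matches (2) in $\delta,\lambda,s$ and $k$. Among dimension-free bounds, the simplex frame is therefore as hard as any tight frame, up to an absolute constant.
2. The signal $x$ is fixed in the construction, so the bound holds even for an algorithm that is told $x$.
3. For fixed $s$ and $\delta$, the proof gives $n=\exp(\exp(O(k)))$. The norm of $A$ is also large. Some growth of this norm is necessary, by the MFISTA bound in Theorem III.1.

### C. Bounded Measurement Matrices

We next treat moderate dimensions and $\|A\|_2\le1$. Set $\varphi=\delta/18$. The classical chain construction must now be invisible to sparse vectors, and its solution must be nonnegative. Two lemmas provide these properties.

**Lemma IV.3 (Spread subspace).** There is $\gamma\in(0,\varphi^2]$, depending only on $\delta$, such that for every $N\ge1/\gamma$ there is a subspace $F\subset\mathbf 1^\perp\subset\mathbb R^N$ with $\dim F\ge\gamma N$ and

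$$\|P_Fz\|_2\le\varphi\|z\|_2\quad\text{whenever }\|z\|_0\le\gamma N.$$

**Lemma IV.4 (Bounded chain).** Let $F$ be as above and let $\omega=\sqrt{\gamma/(16K)}$. Unit vectors $a_1,\dots,a_K\in F$ can be chosen successively so that

$$\Big\|\omega\sqrt N\sum_{j\le J}a_j\Big\|_\infty\le1\quad\text{for all }J\le K.$$

Each $a_j$ may be required to be orthogonal to any list of at most $\gamma N/2$ vectors that includes its predecessors and is specified just before $a_j$ is chosen.

**Theorem IV.2.** Let $s\ge8$, $k\ge1$ and $\alpha\in\{1/2,1\}$. There are $m<n\le C_\delta(s+k)$ for which the following holds with $D=D_\alpha$. For every deterministic algorithm making $k$ queries in the measurement model, there is an admissible instance with $\|A\|_2\le1$ and $\|x\|_2\le4\lambda\sqrt s$ on which its output satisfies

$$H(y)-\hat H\ge\frac{c_\delta\lambda^2s^2}{(s+k)k^2},\qquad\|y-\hat x\|_2\ge\frac{c_\delta\lambda s}{\sqrt{s+k}}$$

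for every minimizer $\hat x$.

**Proof:** Take $N=\lceil12(s+k)/\gamma\rceil$ and $K=2k$. Put $a_0=\mathbf 1/\sqrt N$ and $F^+=F\oplus\operatorname{span}(a_0)$. For a chain from Lemma IV.4, define

$$d_1=a_1-\omega a_0,\qquad d_j=a_j-a_{j-1}\ \ (j\ge2),\qquad v^\circ=\frac{\tau_0}{\sqrt N}\Big(a_0+\omega\sum_{j=1}^Ka_j\Big).\tag{9}$$

Then $v^\circ\ge0$, $\langle\mathbf 1,v^\circ\rangle=\tau_0$, and $v^\circ$ is orthogonal to every $d_j$. With orthonormal $u_1,\dots,u_K\in\mathbb R^{3k}$, use in (5) the map

$$Bv=\Big(P_{(F^+)^\perp}v,\ \tfrac12\sum_{j=1}^K\langle d_j,v\rangle u_j\Big)\in(F^+)^\perp\oplus\mathbb R^{3k}.$$

We have $\|A\|_2\le1$, and $m<n$ because $\dim F>3k$.

For a $2s$-sparse unit vector $z$, the projections onto $\nu$ and $F^+$ have norms at most $\varphi$ and $2\varphi$. Hence $\|Dz\|_2\ge\|ADz\|_2\ge1-3\varphi$, and the instance is admissible. Since $Bv^\circ=0$, Lemma IV.1 gives $\hat H=H_0$.

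We choose the chain while the algorithm runs. On receiving query $t$, choose $a_t$ and $u_t$ orthogonal to the corresponding components of all queries so far. All later vectors will have this property too. The answer therefore involves only vectors already chosen, and it agrees with the final matrix. After the output $(y_T,v)$ is given, choose the remaining vectors with $a_{k+1},\dots,a_K$ also orthogonal to $v$. Each $a_j$ faces at most $3k\le\gamma N/2$ constraints, and each $u_j$ faces fewer than $3k$.

Since $\sum_jd_j=a_K-\omega a_0$, we have $\sum_j\langle d_j,v\rangle=-\omega\tau/\sqrt N$. Thus

$$\|Bv\|_2^2\ge\frac{\omega^2\tau^2}{4KN}=\frac{\gamma\tau^2}{64K^2N}.$$

Parts 1 and 3 of Lemma IV.1 give the first bound.

By part 1, every minimizer $(\hat x_T,\hat v)$ has $B\hat v=0$ and $\langle\mathbf 1,\hat v\rangle=\tau_0$. So $\langle a_j,\hat v\rangle=\omega\tau_0/\sqrt N$ for all $j\ge1$. The output is orthogonal to $k$ of these vectors, which gives $\|y-\hat x\|_2\ge\omega\tau_0\sqrt{k/N}$. $\square$

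**Remark:** For $k\le s$, the distance bound is $c_\delta\lambda\sqrt s$. The warm start is already within $C\lambda\sqrt s$ of $\hat x$. Thus $s$ queries cannot improve the order of the worst-case distance to the solution set.

### D. The Cost of Applying the Frame

We now place the chain in the frame, where the $\ell_1$ norm magnifies its residual.

**Theorem IV.3.** Let $s\ge8$, $1\le k\le s$ and $p\ge C_\delta s$. There is a matrix $A$ with $m<n$ and $\|A\|_2\le1$ for which the following holds. For every deterministic algorithm making $k$ queries in the frame model, there is a noiseless admissible instance with this $A$, with $p$ atoms and with $\|x\|_2\le4\lambda\sqrt s$, on which the objective error of its output is at least

$$c_\delta\lambda^2\min\{s,\ \sqrt{ps}/k\}.$$

**Proof:** Take $\alpha=1/2$, $K=2k+2$, $N=\lceil12(s+k)/\gamma\rceil$ and $N'=p-s-N$. For large $C_\delta$ we have $N'\ge\max(N,p/3)$. Let $F\subset\mathbb R^N$ and $F'\subset\mathbb R^{N'}$ come from Lemma IV.3. We regard all vectors as elements of $\mathbb R^p=\mathbb R^s\oplus\mathbb R^N\oplus\mathbb R^{N'}$. The signal space is

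$$V=X\oplus(\mathbb R^{N'}\ominus F').$$

*The instance.* Let $a_j,d_j,v^\circ$ and $F^+$ be as in the preceding proof, and put $\bar d_j=P_Xd_j/\|P_Xd_j\|_2$. Choose orthonormal $u_1,\dots,u_K\in F'$. Applying Lemma IV.4 to those with even indices, we arrange that

$$\xi=\omega\sqrt{N'}\sum_{j\text{ even}}u_j\quad\text{satisfies}\quad\|\xi\|_\infty\le1.$$

The $\bar d_j$ with odd indices are orthonormal, and so are those with even indices. Let

$$U_{\rm o}=I-\sum_{j\text{ odd}}(\bar d_j-u_j)(\bar d_j-u_j)^*.$$

This reflection exchanges $\bar d_j$ and $u_j$ for odd $j$. Define $U_{\rm e}$ in the same way for even $j$, and set

$$D^*=U_{\rm e}U_{\rm o}\big|_V,\qquad A=(I-P_{F^+})(I-\bar d_1\bar d_1^*)\big|_V.$$

Then $DD^*=I$ and $\|A\|_2\le1$. The map $A$ takes values in $(F^+\oplus F')^\perp$, which has smaller dimension than $V$. We fix $a_1$ and $u_1$ in advance, so $A$ is fixed. The signal $x$ of Section IV-A is orthogonal to $F^+$ and to every $\bar d_j$ and $u_j$. Hence $D^*x=x$, and we take $b=Ax=x$.

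*The D-RIP.* Let $z$ be a $2s$-sparse unit vector. Any vector in the span of the $\bar d_j$ has the form

$$h-\omega\Big(\sum_{j\ge1}\langle a_j,h\rangle\Big)P_Xa_0,\qquad h\in F.$$

The second term is orthogonal to $h$ and has norm at most $\omega\sqrt K\|h\|_2\le\varphi\|h\|_2$. It follows that the projection of $z$ onto the span of all $\bar d_j$ and $u_j$ has norm at most $2\varphi$.

Both reflections fix the complement of this span, so $\|U_{\rm o}U_{\rm e}z-z\|_2\le4\varphi$. Since $\|z-P_Vz\|_2\le\varphi$, we get $\|Dz-z\|_2\le5\varphi$. Each projection in $A$ adds at most $2\varphi$ to this distance. Therefore $\|Dz\|_2\ge\|ADz\|_2\ge1-9\varphi$, and $\sigma_{2s}\le18\varphi=\delta$.

*The oracle.* Suppose a vector is orthogonal to $a_j,u_j$ for all $j\ge J$. Applying either reflection then uses only indices up to $J$, and the result is orthogonal to $a_j,u_j$ for $j\ge J+1$.

On receiving query $t$, we choose the vectors with indices $2t$ and $2t+1$ orthogonal to all queries so far. This determines an answer consistent with the final frame. At the end we choose $a_K$ and $u_K$, with $a_K$ also orthogonal to the output. Each choice faces at most $3k+2\le\gamma N/2$ constraints.

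*The objective error.* Write a point of $V$ as $y+y''$, with $y\in X$ and $y''\in\mathbb R^{N'}\ominus F'$. Define

$$\chi_j=\langle\bar d_j,y\rangle\ \ (j\text{ odd}),\qquad\tilde y=y-\sum_{j\text{ odd}}\chi_j\bar d_j,$$

$$\chi_j=\langle\bar d_j,\tilde y\rangle\ \ (j\text{ even}),\qquad y'=\tilde y-\sum_{j\text{ even}}\chi_j\bar d_j.$$

Then $D^*(y+y'')=y'+\sum_j\chi_ju_j+y''$. Since $\bar d_j\in F$ for $j\ge2$, we also have $A(y+y'')=(I-P_{F^+})y'+y''$. Consequently,

$$H(y+y'')=H^\flat(y')+\tfrac12\|y''\|_2^2+\lambda\Big\|\sum_j\chi_ju_j+y''\Big\|_1,\tag{10}$$

where $H^\flat$ is the objective of Lemma IV.1 with $B=P_{(F^+)^\perp}$. The extension of $v^\circ$ from part 2 of that lemma has all $\chi_j=0$. Hence $\hat H=H_0$.

Now let $y+y''$ be the output, and put $\tau'=\sqrt N\langle a_0,y'\rangle$. If $\tau'<3\tau_0/4$, Lemma IV.1(3) gives an error of at least $\tau_0^2/(32s)\ge c\lambda^2s$.

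Otherwise, take the inner product of $\sum_jd_j=a_K-\omega a_0$ with $\tilde y$. The odd terms vanish, and $\langle a_0,\tilde y\rangle=\langle a_0,y'\rangle$. Since $K$ is even, $\langle a_K,\tilde y\rangle=\langle a_K,y\rangle=0$. Thus

$$\sqrt2\sum_{j\text{ even}}\chi_j=-\omega\tau'/\sqrt N.$$

The vector $\xi\in F'$ is orthogonal to $y''$. Testing the last term of (10) against it bounds that term below by

$$\lambda\omega^2\tau'\sqrt{\frac{N'}{2N}}\ \ge\ c_\delta\,\frac{\lambda^2\sqrt{ps}}{k}.\qquad\square$$

**Remarks:**

1. For $\sqrt{p/s}\le k\le s$ and $\|A\|_2\le1$, the theorem matches (3). In this range, no deterministic use of continuation, restarts, splitting or inner proximal iterations improves on warm-started SFISTA by more than a factor depending on $\delta$.
2. The discussion in [1, Section III] gives $p^{1/4}$ for the dependence of smoothing on $p$. The smoothing error $\mu\lambda^2p/2$ leads to $p^{1/2}$ instead. Taking $k=s$ and $p=s^2$ in Theorem IV.3 shows that the exponent of $p$ in (3) cannot be lowered.

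## V. Conclusion

The hypotheses that make the ALASSO an accurate estimator do not give it the uniform geometric convergence of the LASSO. With free access to the frame, the optimal dimension-free objective error after a warm start is of order $\delta\lambda^2s/k$, and a frame with one redundant atom is a worst case. For deterministic methods and $\|A\|_2\le1$, in the ranges stated above, MFISTA is optimal when the proximal operator is free, and SFISTA is optimal when products with the frame are counted. We have not determined the smallest dimension in which Theorem IV.1 holds, or whether Theorems IV.2 and IV.3 extend to randomized algorithms.

## Appendix

**Proof of Lemma III.1:** If $u$ and $v$ are $s$-sparse, then $Du$ and $Dv$ lie in the span of $2s$ atoms. The compression of $E$ to that span has norm at most $\delta$, and $\|D\|_2=1$. So $|\langle EDu,Dv\rangle|\le\delta\|u\|_2\|v\|_2$.

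Split a general $u$ into blocks of $s$ entries in decreasing order of magnitude. Each block after the first has $\ell_2$ norm at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. The block norms thus sum to at most $|||u|||$. If $\|u\|_0\le is$, they also sum to at most $\sqrt i\|u\|_2$. The claims follow by summing over blocks and, for the last two, minimizing over $u$ with $Du=h$. $\square$

**Proof of Lemma III.2:** We adapt the cone argument of [1], [3]. Put $h=y-x$ and $u=D^*h$, and write

$$a=\|Ah\|_2,\qquad t=\|(u)_s\|_2,\qquad l=\|u\|_1/\sqrt s.$$

Sparsity gives $\|D^*y\|_1-\|D^*x\|_1\ge\sqrt s(l-2t)$. The noise condition gives $|\langle w,Ah\rangle|\le\lambda\sqrt s\,l/2$. Hence

$$\tfrac12a^2+\lambda\sqrt s\,(l/2-2t)\le M\lambda^2s.$$

By Lemma III.1,

$$t^2=\langle h,D(u)_s\rangle=\langle Ah,AD(u)_s\rangle-\langle EDu,D(u)_s\rangle\le\sqrt{1+\delta}\,at+\delta(t+l)t.$$

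Since $\delta<0.1907$, this gives $t\le1.35a+0.236l$. Substituting,

$$\tfrac12a^2-2.7\lambda\sqrt s\,a+0.028\lambda\sqrt s\,l\le M\lambda^2s.$$

Thus $a$, $l$ and $t$ are at most $C(1+M)\lambda\sqrt s$. Finally, $\|h\|_D\le t+l$. $\square$

**Proof of Lemma IV.1:** Let $\zeta=\operatorname{sgn}(x_T)$ and $q=x_T-\lambda\zeta+\frac\lambda2\mathbf 1$. Then $\operatorname{sgn}(q)=\zeta$. Set

$$\tau_0=-\alpha\langle\mathbf 1,q\rangle=\alpha\lambda(s/2-2s_-)\in[\lambda s/8,\lambda s/2].$$

Subtract $\lambda\langle\nu,y\rangle=0$ from $H(y)$ and complete the square. For a constant $H_0$,

$$H(y)=H_0+\tfrac12\|y_T-q\|_2^2+\tfrac12\|Bv\|_2^2+\lambda\big(\|y_T\|_1-\langle\zeta,y_T\rangle\big)+\lambda\big(\|v\|_1-\tau\big).$$

The four terms after $H_0$ are nonnegative. Since $\tau=-\alpha\langle\mathbf 1,y_T\rangle$, we have $|\tau-\tau_0|\le\sqrt s\|y_T-q\|_2$. This proves part 1, and $y=(q,v)$ proves part 2. Under the assumption of part 3, the identity gives $|\tau-\tau_0|\le\tau_0/4$ and $\|v\|_1-\tau\le\tau_0/64$.

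For part 4, write $y=z-\nu\langle\nu,z\rangle/\|\nu\|_2^2$. We have $|\langle\nu,z\rangle|\le\|z\|_1\le\sqrt{2s}\|z\|_2$ and $\|\nu\|_2^2\ge N\ge8s$. Therefore $\|y\|_2^2\ge\frac34\|z\|_2^2$ and $\|y\|_1\le\frac{17}8\|z\|_1$, which imply the claim. $\square$

**Proof of Lemma IV.2:** Modify $\mathbb P$ by setting $\Delta_t=0$ from the first $t$ at which $\sum_{i\le t}\|\Delta_i\|_2^2$ would exceed $\Lambda$. This does not change any $\mathbb P(\mathcal E_t)$. Let $\xi_t$ be $Y_t$ minus its conditional mean under $\mathbb Q$. The density of the modified law with respect to $\mathbb Q$ is

$$Z=\exp\sum_t\big(\langle\Delta_t,\xi_t\rangle-\tfrac12\|\Delta_t\|_2^2\big).$$

Its square is at most $e^\Lambda$ times the density for the shifts $2\Delta_t$. Hence $\mathbb E_{\mathbb Q}Z^2\le e^\Lambda$, and Cauchy–Schwarz completes the proof. $\square$

**Proof of Lemma IV.3:** Let $d=\lceil\gamma N\rceil+1$ and $j=\lfloor\gamma N\rfloor$, and draw an $N\times d$ standard Gaussian matrix. We use the bounds of [20]. For an $r\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt r+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For $r\ge d$, the smallest is below $\sqrt r-\sqrt d-t$ with probability at most $e^{-t^2/2}$.

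Take a union bound over all sets of $j$ rows. For small $\gamma$, with positive probability the full matrix has smallest singular value at least $\sqrt N/2$, while every $j$-row submatrix has norm at most

$$\sqrt j+\sqrt d+2\sqrt{j\ln(eN/j)}\le\varphi\sqrt N/2.$$

Any $j$ coordinates of a vector in its range then carry at most a fraction $\varphi$ of the norm. Let $F$ be the intersection of this range with $\mathbf 1^\perp$. $\square$

**Proof of Lemma IV.4:** Let $h=\omega\sqrt N\sum_{i<j}a_i$, and assume $\|h\|_\infty\le1$. By orthonormality, $\|h\|_2^2\le\gamma N/16$. So at most $\gamma N/4$ entries of $h$ have magnitude at least $1/2$.

The vectors of $F$ that vanish on these entries and are orthogonal to the prescribed list form a subspace of dimension $d\ge\gamma N/4$. A vertex of its intersection with $[-1,1]^N$ has at least $d$ entries equal to $\pm1$. Normalize such a vertex to obtain $a_j$. Then

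$$\omega\sqrt N\|a_j\|_\infty\le2\omega/\sqrt\gamma\le1/2.$$

The update changes only entries of magnitude below $1/2$, so the bound is preserved. $\square$

## References

[1] Z. Tan, Y. C. Eldar, A. Beck, and A. Nehorai, "Smoothing and decomposition for analysis sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, 2014. arXiv:1308.5000.

[2] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[3] J. Lin and S. Li, "Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO," arXiv:1301.3248.

[4] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, vol. 23, 2013.

[5] A. Agarwal, S. Negahban, and M. J. Wainwright, "Fast global convergence of gradient methods for high-dimensional statistical recovery," *Ann. Statist.*, vol. 40, 2012.

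[6] A. Beck and M. Teboulle, "Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems," *IEEE Trans. Image Process.*, vol. 18, 2009.

[7] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[8] S. Foucart, "Dictionary-sparse recovery via thresholding-based algorithms," *J. Fourier Anal. Appl.*, vol. 22, 2016.

[9] B. Adcock, M. J. Colbrook, and M. Neyra-Nesterenko, "Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods," arXiv:2301.02268.

[10] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[11] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[12] B. Xin and Q. Deng, "Optimal first-order methods for a class of structured Hölder-smooth problems," arXiv:2610.21595.

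[13] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[14] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[15] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[16] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, "On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation," arXiv:1704.04548.

[18] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[19] W. Lin, P. Shi, R. Feng, and H. Li, "Variable selection in regression with compositional covariates," *Biometrika*, vol. 101, 2014.

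[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
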